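# A sharp bandwidth threshold for weak convergence of smoothed empirical processes over pregaussian classes under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_i,i\ge1\}$ be a stationary sequence in $\mathbb R^d$ with a bounded density and with strong mixing coefficients $O(r(j))$, where $r$ is a regular summable rate. Assume that the variances of the normalized partial sums of $h(X_i)$ are at most a constant times $\int h^2$. We smooth the empirical process with a square integrable kernel and bandwidths $a_n\to0$. If $na_n^d$ is at least of the order $N_n=\sup_{x\ge1}x^2\log(nr(x)/x)$, then, over every class of functions that is pregaussian for white noise, the smoothed process converges to its centered Gaussian limit if and only if its bias tends to zero. For each regular rate, this statement fails for all smaller bandwidths when the kernel has compact support. The threshold $N_n$ has order $n^{2/(b+1)}$ for $r(x)=x^{-b}$, $b>1$, and order $(\log n)^3$ for geometric mixing. As a consequence we characterize weak convergence of the smoothed empirical distribution function in Hölder norms on compact intervals.

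*AMS classification:* Primary 60F17; secondary 60G10; 62G07; 62G30

*Keywords:* Smoothed empirical processes; Pregaussian classes; Weak convergence; Strong mixing

## 1. Introduction

Let $\{X_i,i\ge1\}$ be a strictly stationary sequence of random vectors in $\mathbb R^d$ with density $f$. Its strong mixing coefficients are
$$\alpha(j)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,$$
where the supremum runs over $l\ge1$, $A\in\sigma(X_i,i\le l)$ and $B\in\sigma(X_i,i\ge l+j)$. They never exceed the $\varphi$-mixing coefficients $\varphi(j)$.

Take an integrable kernel $k$, possibly signed, with $\int k=1$, and positive bandwidths $a_n\to0$. Put
$$k_n(x)=a_n^{-d}k(x/a_n),\qquad \hat f_n(x)=n^{-1}\sum_{i=1}^nk_n(x-X_i).$$
The smoothed empirical process indexed by a class $\mathscr G$ of Borel functions, and its bias, are
$$\widehat U_n(g)=n^{1/2}\int g\,(\hat f_n-f),\qquad B_n(g)=n^{1/2}\int g\,(f*k_n-f),\qquad g\in\mathscr G. \tag{1.1}$$
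For $d=1$ and $g=\mathbf 1_{(-\infty,x]}$ we obtain $n^{1/2}(\widehat F_n(x)-F(x))$, where $F$ is the d.f. of $X_1$ and $\widehat F_n$ is the smoothed empirical d.f. of Nadaraya (1964).

For independent observations, Yukich (1992) and van der Vaart (1994) gave conditions under which smoothing preserves weak convergence. Radulović and Wegkamp (2000, 2003, 2009) and Giné and Nickl (2008) showed that smoothing can also produce convergence over pregaussian classes that are not Donsker. Mendelson and Zinn (2006) reached all pregaussian classes with a different estimator, which depends on the class. All of these papers assume independence.

For dependent observations, Degenhardt, Puri, Sun and van Zuijlen (1996, Theorem 2.3) treated half-lines and the supremum norm under the condition $\sum j^2\varphi^{1/2}(j)<\infty$. For smooth $f$ and second-order kernels their criterion is $n^{1/4}a_n\to0$. Beutner and Zähle (2023) allow much more general dependence and index functions of locally bounded variation on the line. Both papers start from a limit theorem for the unsmoothed process. Under strong mixing, such theorems are available for distribution functions (Rio, 2017) and under bracketing conditions (Andrews and Pollard, 1994; Ben Hariz, 2005); for geometric rates see also the preprint arXiv:2612.26461. This route cannot reach classes over which the unsmoothed process diverges.

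Here we extend the characterization of Degenhardt et al. to strong mixing at any regular rate, including $j^{-b}$ for every $b>1$, to any dimension, and to every class that is pregaussian for white noise. We need a variance bound, which their hypotheses imply, and a lower bound on the bandwidth, whose exact order we determine for each rate. For bounded classes with bounded support and finite uniform entropy integral, the variance bound can be dropped. On the line we obtain their criterion $n^{1/4}a_n\to0$ in Hölder norms. Quantile processes are not considered.

The main step is to show that, on an event of large probability, $n^{1/2}(\hat f_n-\mathbb E\hat f_n)$ is subgaussian in all directions of a Hilbert space. Section 2 contains the statements, and Section 3 the proofs.

## 2. Results

We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\mathbb R^d)$ and $\|\cdot\|_{\mathscr G}$ for the norm of $\ell^\infty(\mathscr G)$. The symbol $\xrightarrow{\mathscr L}$ denotes weak convergence to a tight limit.

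Let $W$ be the isonormal Gaussian process on a separable Hilbert space. For a subset $K$ of that space, let $w(K)$ be the supremum of $\mathbb E\max_{h\in K_0}|W(h)|$ over finite $K_0\subset K$. For $\mathscr G\subset L^2$ set
$$\mathscr G_\delta=\{g-h:\ g,h\in\mathscr G,\ \|g-h\|_2\le\delta\}.$$
We call $\mathscr G$ *pregaussian* if it is totally bounded in $L^2$ and $w(\mathscr G_\delta)\to0$ as $\delta\to0$. For a totally bounded class this means that white noise has a uniformly continuous version on it.

A *regular rate* is a continuous nonincreasing function $r:[1,\infty)\to(0,\infty)$ such that $xr(x)\to0$ and $t\mapsto\log r(e^t)$ is concave. By concavity, $r(x)=O(x^{-b})$ for some $b>1$. Define
$$N_n=\sup_{x\ge1}\,x^2\log\frac{n\,r(x)}{x}. \tag{2.1}$$
The main examples are
$$r(x)=x^{-b},\ b>1:\quad N_n\asymp n^{2/(b+1)};\qquad r(x)=e^{-cx^\gamma},\ c,\gamma>0:\quad N_n\asymp(\log n)^{1+2/\gamma}.$$
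We shall use the following conditions.

(M) $\alpha(j)=O(r(j))$, where $r$ is a regular rate.

(A) (i) $f$ is bounded, and there is $V<\infty$ such that $\operatorname{Var}\sum_{i=1}^jh(X_i)\le Vj\|h\|_2^2$ for all $j\ge1$ and $h\in L^2$.

(ii) $\mathscr G$ is pregaussian.

(B) $\mathscr G$ is uniformly bounded, its members vanish outside a common bounded set, and
$$\int_0^1\sup_Q\big(\log N(\varepsilon,\mathscr G,L^2(Q))\big)^{1/2}\,d\varepsilon<\infty .$$
Here $N(\cdot)$ is the covering number and $Q$ runs over all probability measures.

Let $U$ be the centered Gaussian process with
$$\mathbb EU(g)U(h)=\lim_{n\to\infty}n^{-1}\operatorname{Cov}\Big(\sum_{i=1}^ng(X_i),\sum_{i=1}^nh(X_i)\Big).$$

**Theorem 2.1.** *Let* (M) *hold, let $k\in L^2$, and suppose that*
$$\liminf_{n\to\infty}\,na_n^d/N_n>0. \tag{2.2}$$
*Assume either* (A) *or* (B). *Then $\widehat U_n-B_n\xrightarrow{\mathscr L}U$ in $\ell^\infty(\mathscr G)$. Moreover,*
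$$\widehat U_n\xrightarrow{\mathscr L}U\ \text{ in }\ell^\infty(\mathscr G)\qquad\textit{iff}\qquad\|B_n\|_{\mathscr G}\to0. \tag{2.3}$$

The next theorem shows that, under (A), condition (2.2) is the exact requirement for every regular rate.

**Theorem 2.2.** *Let $r$ be a regular rate, let $k\in L^2$ have compact support, and let $f$ be a bounded density that is constant and positive on some open cube. Suppose that* (2.2) *fails. Then there are a stationary sequence with density $f$ and a countable class $\mathscr G$ such that* (M) *and* (A) *hold and $\|B_n\|_{\mathscr G}=0$ for all large $n$, but $\|\widehat U_n\|_{\mathscr G}$ is not bounded in probability.*

We now return to distribution functions. Let $d=1$, and write $\widehat U_n(x)$, $B_n(x)$ and $U(x)$ for the values at $\mathbf 1_{(-\infty,x]}$. Fix a compact interval $I$ and a continuous function $\omega:(0,\infty)\to(0,\infty)$ with
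$$\omega(t)/(t\log(1/t))^{1/2}\to\infty\qquad(t\downarrow0).$$
Let $C_\omega$ be the space of those $u\in C[-\infty,\infty]$ for which the norm
$$\|u\|_\omega=\max\Big\{\|u\|_\infty,\ \sup_{s,t\in I,\ s<t}\frac{|u(t)-u(s)|}{\omega(t-s)}\Big\}$$
is finite.

**Theorem 2.3.** *Let $d=1$ and let* (M) *hold.*

(a) *$\widehat U_n\xrightarrow{\mathscr L}U$ in $C[-\infty,\infty]$ iff $\|B_n\|_\infty\to0$.*

(b) *Suppose that $k\in L^2$ and that* (A)(i) *and* (2.2) *hold. Then*
$$\widehat U_n\xrightarrow{\mathscr L}U\ \text{ in }C_\omega \tag{2.4}$$
*iff $\|B_n\|_\omega\to0$.*

(c) *In addition to the hypotheses of* (b), *suppose that $f$ has two bounded derivatives, $k\ge0$, $\int tk(t)\,dt=0$ and $\int t^2k(t)\,dt<\infty$. Then* (2.4) *holds iff $n^{1/4}a_n\to0$.*

Part (a) is not new in substance: it combines Rio's empirical central limit theorem with the argument of van der Vaart (1994). We include it because (b) uses it and because it covers all bandwidths.

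**Remark.** (a) Condition (A)(i) holds if $f$ is bounded and the maximal correlations between $X_1$ and $X_{1+j}$ are summable. It also holds if $f$ is bounded and the pairs $(X_1,X_{1+j})$ have densities $f_j$ with $\sum_j\|f_j-f\otimes f\|_2<\infty$.

(b) The condition $\sum j^2\varphi^{1/2}(j)<\infty$ of Degenhardt et al. gives (M) with $r(x)=x^{-6}$. For bounded $f$ it also gives (A)(i), since the maximal correlations are at most $2\varphi^{1/2}(j)$. On the line, (2.2) then reads $\liminf n^{5/7}a_n>0$.

(c) For $r(x)=x^{-b}$, condition (2.2) says that $a_n^d$ is at least of order $n^{-(b-1)/(b+1)}$. For $d=1$ this is compatible with $n^{1/4}a_n\to0$ when $b>5/3$. For general $b>1$ and $d$, it is compatible with $\|B_n\|_{\mathscr G}\to0$ whenever $\|f*k_n-f\|_2=O(a_n^\nu)$ with $\nu>d(b+1)/(2b-2)$. Under (A)(i), one estimator then serves for all pregaussian classes.

(d) The class constructed for Theorem 2.2 need not be uniformly bounded. We do not claim that (2.2) is optimal under (B), for a particular norm $\|\cdot\|_\omega$, or among $\varphi$-mixing sequences.

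## 3. Proofs

The letters $L$ and $C$ denote constants that do not depend on $n$ and may change from line to line. Hilbert spaces are real and separable, with norm $|\cdot|$. We use three known results.

(I) *Covariance inequality* (Dehling and Philipp, 1982). Let $\xi,\zeta$ be Hilbert space valued, with $|\xi|,|\zeta|\le1$, and measurable with respect to $\sigma$-fields $\mathscr F,\mathscr F'$ whose strong mixing coefficient is $\alpha$. Then
$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le L\alpha,$$
with $L$ absolute. Taking for $\xi$ the direction of $\mathbb E(\zeta\mid\mathscr F)-\mathbb E\zeta$ gives $\mathbb E|\mathbb E(\zeta\mid\mathscr F)-\mathbb E\zeta|\le L\alpha$.

(II) *Subgaussian comparison* (Talagrand, 1987, 2005). Let $Z$ be a random vector in a Euclidean space with $\mathbb P(|\langle h,Z\rangle|>t|h|)\le2e^{-t^2}$ for all $h$ and all $t>0$. Then $\mathbb E\max_{h\in K}|\langle h,Z\rangle|\le Lw(K)$ for every finite $K$, with $L$ absolute.

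(III) *Grothendieck's factorization theorem* (see Pisier, 2012). If $\Gamma$ is a bounded bilinear form on $C(S)\times C(S)$, with $S$ compact, there is a probability measure $\mu$ on $S$ such that $|\Gamma(h,h)|\le L\|\Gamma\|\int h^2d\mu$ for all $h\in C(S)$, with $L$ absolute.

We first describe $N_n$. The function $\psi(x)=\log(nr(x)/x)$ is continuous and strictly decreasing. For large $n$ it has a unique zero $q=q_n>e$, and
$$q\to\infty,\qquad q^2/n=qr(q)\to0.$$
Put $\Lambda=\Lambda_n=\psi(q/e)$, so that $\Lambda\ge1$. The function $t\mapsto\psi(qe^{-t})$ is concave and increasing, and vanishes at $0$. Hence $\psi(x)\le\Lambda\max\{1,\log(q/x)\}$ for $1\le x\le q$, while $\psi(x)<0$ for $x>q$. It follows that
$$nr(x)/x\le e^{\Lambda q/x}\qquad(x\ge1), \tag{3.1}$$
$$e^{-2}\Lambda q^2\le N_n\le\Lambda q^2. \tag{3.2}$$

The first lemma involves no mixing. Its proof uses the Gaussian change of measure known as the PAC-Bayesian method; see Audibert and Catoni (2011) and Oliveira (2016). The quantity $\Sigma_3$ plays the role of the logarithmic factor in the inequality of Rudelson (1999) and in its dimension-free form (van Handel, 2018).

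**Lemma 3.1.** *Let $\xi_1,\dots,\xi_m$ be Hilbert space valued and adapted to a filtration $(\mathscr F_j)$, with $|\xi_j|\le1$. Write $\mathbb E_j=\mathbb E(\cdot\mid\mathscr F_j)$ and $S=\sum_j\xi_j$. Suppose that each of*
$$\Sigma_1=\sum_j|\mathbb E_{j-1}\xi_j|,\qquad\Sigma_2=\sup_{|\theta|\le1}\sum_j\mathbb E_{j-1}\langle\theta,\xi_j\rangle^2,\qquad\Sigma_3=\sum_j\mathbb E_{j-1}e^{-1/|\xi_j|^2}$$
*has expectation at most $A$. Then for each $\varepsilon\in(0,1)$ there is $C=C(A,\varepsilon)$ such that, for every set $K$ and every $\eta>0$,*
$$\mathbb P\Big(\sup_{h\in K}|\langle h,S\rangle|>\eta\Big)\le\varepsilon+\frac{Cw(K)}{\eta}. \tag{3.3}$$

**Proof.** By separability we may take $K$ finite. Orthogonal projection preserves the hypotheses, so we may also take the space to be finite-dimensional. Conditional expectations are computed from regular conditional laws.

For a fixed vector $x$ put
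$$I_j(x)=\mathbf 1\{|\langle x,\xi_j\rangle|>2\},\qquad\Phi(x)=\sum_j\big(I_j(x)-2\mathbb E_{j-1}I_j(x)\big).$$
Since $\mathbb E_{j-1}e^{I_j}\le\exp(2\mathbb E_{j-1}I_j)$, we have $\mathbb Ee^{\Phi(x)}\le1$. Let $G$ be an independent standard Gaussian vector, and let $\mathbb E_G$ and $\mathbb P_G$ refer to $G$ alone. Then $\Sigma_4=\mathbb E_Ge^{\Phi(G)}$ has expectation at most $1$. With $A'=(3A+1)/\varepsilon$, the event
$$\Omega=\{\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4\le A'\}$$
therefore has probability at least $1-\varepsilon$.

By Jensen's inequality and a shift of the Gaussian measure, for all $\theta$ simultaneously,
$$\mathbb E_G\Phi(G+\theta)-\tfrac12|\theta|^2\le\log\mathbb E_G\exp\big(\Phi(G+\theta)-\langle\theta,G\rangle-\tfrac12|\theta|^2\big)=\log\Sigma_4. \tag{3.4}$$
For every vector $y$ we have
$$\tfrac12\mathbf 1\{|\langle\theta,y\rangle|>2\}\le\mathbb P_G(|\langle G+\theta,y\rangle|>2)\le4\langle\theta,y\rangle^2+2e^{-1/|y|^2}.$$
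The lower bound follows from symmetry. The upper bound holds because the event in the middle requires $|\langle\theta,y\rangle|>1/2$ or $|\langle G,y\rangle|>3/2$. Insert both bounds in (3.4) and use Fubini's theorem. On $\Omega$, for all $\theta$,
$$\tfrac12\#\{j:|\langle\theta,\xi_j\rangle|>2\}\le(8A'+\tfrac12)|\theta|^2+4A'+\log A'.$$
The left side vanishes if $|\theta|\le2$, so it is at most $C|\theta|^2$ for every $\theta$. Replacing $\theta$ by $2\theta/t$ gives $\#\{j:|\langle\theta,\xi_j\rangle|>t\}\le C|\theta|^2/t^2$. Integration over $t\ge1$ yields
$$\sum_j(|\langle\theta,\xi_j\rangle|-1)_+\le C|\theta|^2\qquad\text{on }\Omega. \tag{3.5}$$

Now let $\chi(u)=\max\{-1,\min\{u,1\}\}$ and $u_j=\langle\theta,\xi_j\rangle$. Since $e^{\chi(u)}\le1+u+u^2$ for all real $u$,
$$\mathbb E\exp\sum_j\big(\chi(u_j)-\mathbb E_{j-1}u_j-\mathbb E_{j-1}u_j^2\big)\le1.$$
Together with (3.5) and the bounds on $\Sigma_1$ and $\Sigma_2$, this gives
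$$\mathbb E\,\mathbf 1_\Omega e^{\langle\theta,S\rangle}\le\exp(A'|\theta|+C|\theta|^2)\le\exp(1+C|\theta|^2).$$
By Chernoff's bound, $\mathbf 1_\Omega S/C$ satisfies the hypothesis of (II) for a suitable $C=C(A,\varepsilon)$. Markov's inequality now gives (3.3). $\square$

**Lemma 3.2.** *Let* (M) *hold. Let $y$ be a Borel map from $\mathbb R^d$ into a Hilbert space such that $\mathbb Ey(X_1)=0$ and*
$$\sup_x|y(x)|^2\le\frac{An}{N_n},\qquad\mathbb E\Big\langle h,\sum_{i=1}^jy(X_i)\Big\rangle^2\le Aj|h|^2\quad\text{for all }j,h. \tag{3.6}$$
*If $n\ge n_0(r)$, then* (3.3) *holds for $S=n^{-1/2}\sum_{i\le n}y(X_i)$. The constant $C$ depends only on $A$, $\varepsilon$, $r$ and the constant implicit in* (M).

**Proof.** Put $v=\lceil q\rceil$ and $\tau^2=1/(56\Lambda v^2)$. By (3.2) there is $c=c(A)\in(0,1]$ such that $Y_i=cn^{-1/2}y(X_i)$ satisfies $|Y_i|\le\tau$.

Divide $\{1,\dots,n\}$ into consecutive blocks of length $v$, the last possibly shorter. It suffices to treat the odd and the even blocks separately. Let $\xi_1,\dots,\xi_m$ be the sums of the $Y_i$ over the blocks of one parity. Let $\mathscr F_j$ be generated by all observations up to the end of the $j$th of these blocks, with $\mathscr F_0$ trivial. Then
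$$m\le2n/v,\qquad|\xi_j|^2\le1/(56\Lambda)\le1,\qquad m\alpha(v)\le Lnr(q)/q=L.$$
We verify the hypotheses of Lemma 3.1. By (I), $\mathbb E\Sigma_1\le Lm\alpha(v)\le L$. By (3.6), and by (I) in the Hilbert tensor square,
$$\mathbb E\Sigma_2\le A+\sum_j\mathbb E\big|\mathbb E_{j-1}(\xi_j\otimes\xi_j)-\mathbb E(\xi_j\otimes\xi_j)\big|\le A+Lm\alpha(v)\le L.$$

To bound $\mathbb E\Sigma_3$, fix an integer $1\le\ell\le v$ and put $t=v/\ell$. Cut the $j$th block into at most $2t$ pieces of length $\ell$, the last possibly shorter, with sums $\zeta_1,\zeta_2,\dots$. Then
$$|\xi_j|^2\le6v\ell\tau^2+R,\qquad R=\sum_{|i-i'|\ge2}\langle\zeta_i,\zeta_{i'}\rangle.$$
For $|i-i'|\ge2$, apply (I) to $\zeta_i\otimes\zeta_i$ and $\zeta_{i'}\otimes\zeta_{i'}$. The inner product of their means equals $\mathbb E\langle\zeta_i,\tilde\zeta_{i'}\rangle^2$, where $\tilde\zeta_{i'}$ is an independent copy of $\zeta_{i'}$, and this is controlled by (3.6). Thus
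$$\mathbb E\langle\zeta_i,\zeta_{i'}\rangle^2\le A\frac{\ell}{n}(\ell\tau)^2+Lr(\ell)(\ell\tau)^4.$$
The sum $R$ has at most $4t^2$ terms, so Chebyshev's inequality gives
$$\mathbb P(|\xi_j|^2>7v\ell\tau^2)\le\frac{\mathbb ER^2}{(v\ell\tau^2)^2}\le Lt^2\Big(\frac1{n\ell\tau^2}+r(\ell)\Big).$$
Here $7v\ell\tau^2=1/(8\Lambda t)$. Summing over $j$ and using (3.1), we obtain
$$\sum_j\mathbb P(|\xi_j|^{-2}<8\Lambda t)\le Lt^2(\Lambda t+e^{\Lambda t})\le Le^{2\Lambda t}. \tag{3.7}$$

For any real $t\in[1,v]$, some number $v/\ell$ lies in $[t,2t]$. Hence the left side of (3.7) is at most $Le^{4\Lambda t}$. The same bound holds for $t>v$, because (3.1) with $x=1$ gives $m\le2n\le Le^{\Lambda q}$. For $t<1$ the left side is zero. Therefore $\sum_j\mathbb P(|\xi_j|^{-2}<x)\le Le^{x/2}$ for all $x>0$, and
$$\mathbb E\Sigma_3=\int_0^\infty e^{-x}\sum_j\mathbb P(|\xi_j|^{-2}<x)\,dx\le L.$$
Lemma 3.1 completes the proof. $\square$

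The last lemma is a strong mixing counterpart of the variance inequality of Viennet (1997) for absolutely regular sequences.

**Lemma 3.3.** *If $\sum\alpha(j)<\infty$, there is an integrable function $\varrho\ge0$ such that, for all bounded Borel $h$ and all $j$,*
$$\operatorname{Var}\sum_{i=1}^jh(X_i)\le j\int h^2\varrho. \tag{3.8}$$

**Proof.** Work on the one-point compactification of $\mathbb R^d$. On continuous functions, the form $(g,h)\mapsto\operatorname{Cov}(g(X_1),h(X_{1+i}))$ has norm at most $4\alpha(i)$. Let $\mu_i$ be the measure given by (III), and put $\mu=f\,dx+L\sum_i\alpha(i)\mu_i$. This measure is finite, and for continuous $h$ the variance in (3.8) is at most $j\int h^2d\mu$.

Both sides of this inequality are continuous in $L^2(\mu)$, so it extends to bounded Borel $h$. Setting $h=0$ at infinity and on a Lebesgue null set carrying the singular part of $\mu$ does not change the variance. Hence we may take for $\varrho$ the density of the absolutely continuous part of $\mu$. $\square$

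**Proof of Theorem 2.1.** Put
$$T_nh(x)=\int k_n(z-x)h(z)\,dz,\qquad U_n(h)=n^{-1/2}\sum_{i=1}^n\big(h(X_i)-\mathbb Eh(X_i)\big).$$
Then $Z_n=\widehat U_n-B_n$ satisfies $Z_n(g)=U_n(T_ng)$. As $\mathscr G$ is bounded in $L^2$, $Z_n$ is a continuous function of $(X_1,\dots,X_n)$ with values in $\ell^\infty(\mathscr G)$, and so it is measurable.

Under (A), let $D=\mathbb R^d$ and $\varrho\equiv V$. Under (B), let $D$ be a ball outside which all members of $\mathscr G$ vanish, and take $\varrho$ from Lemma 3.3. In both cases (3.8) holds, and under (A) it holds for all $h\in L^2$.

We begin with the finite-dimensional distributions. For $g\in\mathscr G$ we have $T_ng\to g$ in $L^2$, and under (B) these functions are uniformly bounded. Therefore
$$\operatorname{Var}\big(Z_n(g)-U_n(g)\big)\le\int(T_ng-g)^2\varrho\to0.$$
Since $\sum\alpha(j)<\infty$, for bounded $g$ the variance of $U_n(g)$ converges, and $U_n(g)$ is asymptotically centered normal with the limiting variance, possibly zero (Ibragimov, 1962). Under (A), both facts extend to $g\in L^2$ by truncation and (A)(i). By the Cramér–Wold device, the finite-dimensional distributions of $Z_n$ converge to those of $U$.

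For tightness, put $\varrho_n=1+\varrho*|k_n|$ and $H_n=L^2(D,\varrho_n\,dz)$, and extend the members of $H_n$ by zero outside $D$. Define $y_n(x)\in H_n$ as the restriction to $D$ of
$$\big(k_n(\cdot-x)-f*k_n\big)/\varrho_n.$$
Then $\langle h,y_n(x)\rangle=T_nh(x)-\mathbb ET_nh(X_1)$. By (2.2), for large $n$,
$$|y_n(x)|^2\le4\|k\|_2^2a_n^{-d}\le Ln/N_n.$$
By (3.8) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big\langle h,\sum_{i\le j}y_n(X_i)\Big\rangle^2\le j\int(T_nh)^2\varrho\le j\|k\|_1\int h^2\,(\varrho*|k_n|)\le j\|k\|_1|h|^2.$$
So (3.6) holds with $A$ independent of $n$. Let $w_n$ denote the functional $w$ of the space $H_n$. Lemma 3.2 gives
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{h\in\mathscr G_\delta}|Z_n(h)|>\eta\Big)\le\varepsilon+\frac{C(\varepsilon)}{\eta}\sup_nw_n(\mathscr G_\delta). \tag{3.9}$$

We claim that $\sup_nw_n(\mathscr G_\delta)\to0$ as $\delta\to0$. Under (A), $\varrho_n$ is the constant $1+V\|k\|_1$, and the claim follows from (A)(ii).

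Under (B), the functions $\varrho*|k_n|$ converge in $L^1$, so the $\varrho_n$ are uniformly integrable on $D$. As $\mathscr G$ is uniformly bounded, the radius of $\mathscr G_\delta$ in $H_n$ is at most some $\delta'$ that does not depend on $n$ and tends to zero with $\delta$. Dudley's entropy bound gives
$$\sup_nw_n(\mathscr G_\delta)\le L\int_0^{2\delta'}\sup_Q\big(\log N(u/L,\mathscr G,L^2(Q))\big)^{1/2}du\to0,$$
which proves the claim.

In (3.9), let $\delta\to0$ and then $\varepsilon\to0$. This shows that $Z_n$ is asymptotically equicontinuous on $(\mathscr G,\|\cdot\|_2)$, which is totally bounded in both cases. Hence $Z_n\xrightarrow{\mathscr L}U$ (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7).

Sufficiency in (2.3) is now immediate. For necessity, suppose that also $Z_n+B_n\xrightarrow{\mathscr L}U$. Weak convergence to a tight limit is uniform over functionals with a common bound and a common Lipschitz constant (ibid., Section 1.12). Apply this to $u\mapsto e^{itu(g)}$ for both sequences. We find that
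$$\sup_{g\in\mathscr G}\,\sup_{|t|\le1}\,\big|e^{itB_n(g)}-1\big|\exp\big(-\tfrac12t^2\mathbb EU(g)^2\big)\to0.$$
The variances $\mathbb EU(g)^2$ are bounded, so $\|B_n\|_{\mathscr G}\to0$. $\square$

**Proof of Theorem 2.2.** We insert rare runs of equal observations into an independent sequence. Let $f=c_0>0$ on an open cube, and let $O$ be a closed cube inside it. Let $k$ vanish outside $[-\kappa,\kappa]^d$.

*Step 1: the parameters.* Fix an integer $s\ge1$, and let $n\to\infty$ along a subsequence on which $na_n^d/N_n\to0$. Write $a=a_n$ and put
$$\ell=\lfloor2^{-s}q/e\rfloor,\qquad p=e^{\Lambda/8}/n,\qquad M=\lceil2^sp\ell^2a^{-d}\rceil,\qquad\mu=np/M,\qquad\vartheta=\mu/\Lambda.$$
Then $\ell\to\infty$, and the definition of $\Lambda$ gives
$$p\ell\le2^{-s}r(q/e)\le2^{-s}r(\ell). \tag{3.10}$$
In particular $p\ell^2\to0$. By (3.2), $p\ell^2a^{-d}\ge\Lambda\ell^2/(8na^d)\to\infty$. Hence, eventually,
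$$2^sp\ell^2\le Ma^d\le2^{s+1}p\ell^2,\qquad2^{-s-1}\le\frac{\mu\ell^2}{na^d}\le2^{-s}. \tag{3.11}$$
Thus $M\to\infty$, $Ma^d\to0$ and $\vartheta\to0$. Also $np^2\ell\to0$, because $e^\Lambda\le r(1)n$ and $\ell=o(n^{1/2})$.

Next put
$$J=\Big\lceil\frac{\Lambda}{32\log(1/\vartheta)}\Big\rceil,\qquad\Theta=\frac{J\ell}{(na^d)^{1/2}}.$$
Then $\mu/J\to0$. Eventually $J\le2\Lambda=O(\log n)$ and $\log M\le2\Lambda\log(1/\vartheta)$. By (3.11),
$$\frac{\Theta^2}{\log M}\ge\frac{2^{-s-12}}{\vartheta\log^3(1/\vartheta)}\to\infty.$$

We can therefore choose $1=n_0<n_1<n_2<\cdots$ successively so that, at $n=n_s$, all the eventual inequalities above hold, together with
$$M\ge2,\qquad\vartheta\le\tfrac1{16},\qquad c_0^{-1}\le\ell\le n/2,\qquad J\le n/4,$$
$$\max\{np^2\ell,\ \mu/J,\ n_{s-1}p\ell\}\le2^{-s-1},\qquad\Theta\ge s2^s(\log M)^{1/2}. \tag{3.12}$$
We also require that $O$ contain $M$ disjoint closed cubes of side $(1+4\kappa)a$. For $z=1,\dots,M$, let $Q_{s,z}\subset Q^*_{s,z}$ be the cubes concentric with these, of sides $a$ and $(1+2\kappa)a$. The parameters carry the subscript $s$ when needed.

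*Step 2: the sequence.* To each triple $(s,z,t)$ with $s\ge1$, $z\le M_s$ and $t\in\mathbb Z$, attach a *run of type $s$* covering the times $t,\dots,t+\ell_s-1$. The run is active with probability $p_s/M_s$, and it has a position that is uniform on $Q_{s,z}$. All these choices are independent.

The expected number of active runs covering a given time is $\sum_sp_s\ell_s\le1/2$. If some active run covers time $i$, let $X_i$ be the position of the one with the lexicographically largest triple. The subprobability law of $X_i$ on this event has a density $\gamma$ that vanishes outside $O$. By (3.11),
$$\gamma\le\sum_s\frac{p_s\ell_s}{M_sa_{n_s}^d}\le\sum_s\frac{2^{-s}}{\ell_s}\le c_0.$$
At all other times let $X_i=\xi_i$, where the $\xi_i$ are independent of each other and of the runs, with density $(f-\gamma)/(1-\int\gamma)$. The resulting sequence is stationary with density $f$.

Given that no active run covers both $0$ and $j$, the families $(X_i)_{i\le0}$ and $(X_i)_{i\ge j}$ are independent. Hence, by (3.10),
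$$\alpha(j)\le3\sum_{s:\ \ell_s>j}p_s\ell_s\le3r(j),$$
which is (M).

To verify (A)(i), let $S=\sum_{i=1}^jh(X_i)$. We use the Efron–Stein inequality in the form $\operatorname{Var}S\le\sum_\iota\mathbb E(S-S_\iota)^2$. Here $\iota$ runs over the independent inputs, and $S_\iota$ is any square integrable function of the other inputs.

For the input $\xi_i$, $1\le i\le j$, take $S_\iota=S-h(X_i)$. These inputs contribute at most $j\|f\|_\infty\|h\|_2^2$.

For a run, let $S_\iota$ be the sum obtained when that run is made inactive. The modified observations are independent of the run and have densities at most $2f$. If the run $(s,z,t)$ covers $u_t$ of the times $1,\dots,j$, then
$$\mathbb E(S-S_\iota)^2\le\frac{2p_su_t^2}{M_s}\Big(a_{n_s}^{-d}\int_{Q_{s,z}}h^2+2\|f\|_\infty\|h\|_2^2\Big).$$
We have $\sum_tu_t^2\le j\ell_s^2$, and $M_sa_{n_s}^d$ is at most the volume of $O$. By (3.11), the runs of type $s$ thus contribute at most $L2^{-s}j\|h\|_2^2$, with $L$ independent of $s$. Summing over $s$ proves (A)(i).

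*Step 3: the class.* Put $g_{s,z}=a_{n_s}^{-d/2}\mathbf 1_{Q^*_{s,z}}$ and
$$\mathscr G=\{0\}\cup\{2^{-s}(\log M_s)^{-1/2}g_{s,z}:\ s\ge1,\ z\le M_s\}.$$
The nonzero members form a sequence tending to zero in $L^2$. The expected maximum of $|W|$ over the members with index $s$ is at most $L2^{-s}$. Hence $\mathscr G$ is pregaussian. For large $n$ we have $f*k_n=f$ on $O$, so $\|B_n\|_{\mathscr G}=0$.

*Step 4: divergence.* Fix $s$, let $n=n_s$, and drop the subscripts. The constants below do not depend on $s$.

Call $z$ *crowded* if at least $J$ runs $(s,z,t)$ with $1\le t\le n/2$ are active. This range of $t$ contains $J$ disjoint stretches of at least $n/(4J)$ times. For given $z$, each stretch contains the start of an active run with probability at least
$$1-e^{-\mu/(4J)}\ge\frac{\mu}{8J}\ge\frac{\vartheta}{16}\ge\vartheta^2.$$
The events that $z$ is crowded, $z\le M$, are independent. Their probabilities sum to at least
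$$M\Big(\frac\mu{8J}\Big)^J\ge\frac{np}{8J}\,\vartheta^{2(J-1)}\ge\frac{e^{\Lambda/16}}{16\Lambda}\ge\frac1{256}.$$
So the event $E_1$ that some $z$ is crowded has probability at least $c_1=1-e^{-1/256}$. Let $z^*$ be the first crowded index, and let $z^*=1$ if there is none. It depends only on the runs of type $s$.

Let $E_2$ be the event that no active run of type $s$ starting in $[1,n]$ overlaps another active run of type $s$, and that no active run of higher type meets $[1,n]$. By (3.12),
$$\mathbb P(E_2^c)\le2np^2\ell+\sum_{s'>s}n_sp_{s'}\ell_{s'}\le2^{1-s}.$$

Put $h_z=T_ng_{s,z}$. This function equals $a^{-d/2}$ on $Q_{s,z}$, vanishes on $Q_{s,z'}$ for $z'\ne z$, and satisfies $\|h_z\|_1\le La^{d/2}$. Let $(X_i')$ be the sequence obtained by making all runs of type $s$ inactive. It is independent of those runs, and each $X_i'$ has density at most $2f$. Let $\mathscr T$ be the set of times in $[1,n]$ covered by an active run of type $s$, and define
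$$\Delta_z=\sum_{i=1}^n\big(h_z(X_i)-h_z(X_i')\big),\qquad R_z=\sum_{i\in\mathscr T}|h_z(X_i')|.$$
Conditioning on the runs of type $s$ shows that both $\mathbb ER_z$, for fixed $z$, and $\mathbb ER_{z^*}$ are at most
$$Lnp\ell a^{d/2}=L(Ma^d)\,\mu\ell a^{-d/2}\le L\mu\ell a^{-d/2}.$$
If $X_i\ne X_i'$ and $1\le i\le n$, then $i\in\mathscr T$ and $X_i$ is the position of a run of type $s$. For fixed $z$, the active runs $(s,z,\cdot)$ cover on average at most $\mu\ell$ times in $[1,n]$. Consequently,
$$\mathbb E|\Delta_z|\le L\mu\ell a^{-d/2}\ \text{ for fixed }z,\qquad\Delta_{z^*}\ge J\ell a^{-d/2}-R_{z^*}\ \text{ on }E_1\cap E_2. \tag{3.13}$$

Now replace the runs of type $s$ by independent copies, and keep all other inputs. Denote the resulting quantities by $\widehat U_n''$ and $\Delta_z''$. The family $(\Delta''_z)$ is independent of $z^*$, so $\mathbb E|\Delta''_{z^*}|\le L\mu\ell a^{-d/2}$. Recall that $\mu/J\le2^{-s-1}$. By (3.13) and Markov's inequality, with probability at least $c_1-L2^{-s}$,
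$$\widehat U_n(g_{s,z^*})-\widehat U_n''(g_{s,z^*})=n^{-1/2}(\Delta_{z^*}-\Delta''_{z^*})\ge\Theta/2.$$
On this event, (3.12) gives $\|\widehat U_n\|_{\mathscr G}+\|\widehat U_n''\|_{\mathscr G}\ge s/2$. The two norms have the same law, and so
$$\liminf_{s\to\infty}\mathbb P\big(\|\widehat U_{n_s}\|_{\mathscr G}\ge s/4\big)\ge c_1/2.\qquad\square$$

**Proof of Theorem 2.3.** (a) Write $U_n(x)=U_n(\mathbf 1_{(-\infty,x]})$. The d.f. $F$ is continuous, and $\alpha(j)=O(j^{-b})$ for some $b>1$. Under these conditions, $U_n$ converges weakly in the supremum norm to $U$, whose paths are uniformly continuous for the pseudometric $|F(x)-F(x')|$ (Rio, 2017, Theorem 7.2).

We have $Z_n(x)=\int U_n(x-a_nt)k(t)\,dt$. Hence, for $R>0$,
$$\|Z_n-U_n\|_\infty\le\|k\|_1\sup_{|x-x'|\le Ra_n}|U_n(x)-U_n(x')|+2\|U_n\|_\infty\int_{|t|>R}|k(t)|\,dt.$$
Let $n\to\infty$ and then $R\to\infty$. It follows that $Z_n\xrightarrow{\mathscr L}U$ in $C[-\infty,\infty]$. The last paragraph of the proof of Theorem 2.1 gives the equivalence.

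(b) For $s<t$ in $I$ put $g_{s,t}=\mathbf 1_{(s,t]}/\omega(t-s)$, and put $g_{t,t}=0$. The map $(s,t)\mapsto g_{s,t}$ is continuous into $L^2$, so its range $\mathscr G$ is compact. By Lévy's modulus of continuity for Brownian motion and the assumption on $\omega$, white noise has a continuous version on $\mathscr G$. Thus $\mathscr G$ is pregaussian.

By Theorem 2.1 and the proof of (a), $Z_n$ is asymptotically tight over $\mathscr G$ and over the class $\mathscr H$ of indicators of half-lines. It is therefore asymptotically tight over $\mathscr G\cup\mathscr H$. For each $g$ in this union, $g$ is bounded and $Z_n(g)-U_n(g)\to0$ in probability, so the joint finite-dimensional distributions converge as before. Since $C_\omega$ embeds isometrically in $\ell^\infty(\mathscr G\cup\mathscr H)$, we obtain $Z_n\xrightarrow{\mathscr L}U$ in $C_\omega$. The equivalence follows as in (a).

(c) Taylor's formula gives
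$$\|B_n\|_\infty+\|B_n'\|_\infty\le Ln^{1/2}a_n^2.$$
The function $t/\omega(t)$ is bounded on bounded subsets of $(0,\infty)$, so $\|B_n\|_\omega\le Ln^{1/2}a_n^2$. Conversely, choose $x$ with $f'(x)\ne0$, which is possible because $f$ is a density. By dominated convergence,
$$\frac{B_n(x)}{n^{1/2}a_n^2}\to\frac12f'(x)\int t^2k(t)\,dt\ne0.$$
Hence $\|B_n\|_\omega\to0$ iff $n^{1/4}a_n\to0$, and (b) applies. $\square$
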